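# When Logarithmic Column Degree Is Necessary in Binary Constrained-Random-Number-Generator Codes for Relayless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muramatsu's codes for relayless networks can be built from matrices of logarithmic column degree. For binary auxiliary sources of length $n$ and fixed positive rates, the best coefficient of $\ln n$ in the average column degree is determined, in the worst case over the general sources and channels covered by his coding theorem. The coefficient is positive if and only if the encoder set of one message is strictly contained in that of another. The lower bound allows the matrices to be tailored to the source and the channel. Without such a pair of messages, average degree $O(\ln\ln n)$ suffices. For stationary memoryless sources, bounded average degree suffices for every access structure.

## I. Introduction

This paper asks how sparse the matrices can be in the channel code of Muramatsu [1]. In that code, each message has an auxiliary source and two matrices. The encoders sample the sources conditioned on cosets of these matrices, by means of constrained-random-number generators [2]. The proof of [1, Theorem 2] rests on the hash property, which holds for ensembles with column degree $O(\log n)$ [3][4].

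The contribution of this paper is the exact worst-case coefficient of $\ln n$ over the binary field, for every message access structure. The answer separates the messages into two kinds.

- Suppose that a message is sampled conditionally on a more widely known message. If its two matrices have $n\sigma$ rows in total, their best worst-case average column degree is
$$\left[\frac{\sigma}{-2\ln(1-2h^{-1}(\sigma))}+o(1)\right]\ln n .$$
Here $h$ is the binary entropy function and $h^{-1}$ takes values in $[0,1/2]$.
- For every other message, average degree $O(\ln\ln n)$ suffices.

Thus the logarithm is forced precisely by the layered encoding of [1]. Our upper bounds change only the matrices and the fixed syndromes. The sources and the encoding and decoding rules remain those of [1].

The closest earlier result known to us is due to Bogdanov and Guo [5]. They determined, up to a constant factor, the sparsity of a family of functions that extracts randomness from *every* source of given entropy. For linear output length it is of order $n\log n$. That bound does not apply when the function is chosen for one known source, as it may be in [1]. We borrow from [5] the use of shifted Bernoulli sources as hard cases, and the observation that a supply of fair bits permits sparser extraction. Bounded degrees are also known to suffice for binning with uniform binary sources when a layer of hidden variables is added [6]. Our construction adds no variables. It creates nearly fair bits inside the given source by combining von Neumann's pairing [7] with random pinning [8][9] at $O(\ln\ln n)$ scales.

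We use the following notation. The base of $\log$ and of all entropies is $2$. The number of ones in a binary vector or matrix is $\mathrm{wt}(\cdot)$, and $z_{\mathcal U}\equiv\{z_u\}_{u\in\mathcal U}$. The spectral entropy rates $\underline H(\boldsymbol U|\boldsymbol V)$ and $\overline H(\boldsymbol U|\boldsymbol V)$ are the limits inferior and superior in probability of $-\frac1n\log\mu(U_n|V_n)$ [10]. Dependence on $n$ is usually omitted, and $n$ is assumed to be sufficiently large.

## II. Message Access Structure and Channel Code

This section recalls the setting of [1] for the binary field.

Let $\mathcal S$, $\mathcal I$, and $\mathcal J$ be the finite index sets of messages, encoders, and decoders, and let $L\equiv|\mathcal S|$. Message $s$ is known to a nonempty set $\mathcal I(s)$ of encoders. Decoder $j$ reproduces the messages in $\mathcal D(j)$, and every message belongs to some $\mathcal D(j)$.

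A *layer* is the set of all messages that share one encoder set $\mathcal I(s)$. The *ancestors* of $s$ are
$$\mathring{\mathcal S}(s)\equiv\{a\in\mathcal S:\mathcal I(a)\supsetneq\mathcal I(s)\}.$$
Number the layers $\mathcal S_1,\mathcal S_2,\dots$ so that ancestors come first, and let $\mathring{\mathcal S}_k$ be the common ancestor set of $\mathcal S_k$. A message is *top* if it has no ancestor, and *lower* otherwise.

*Example 1:* All messages are top in a broadcast channel, with or without common messages. The same holds in any network with only private messages.

*Example 2:* In the two-input multiple-access channel with a common message, the common message is top and both private messages are lower. In [1, Example 3], every message except Message $123$ is lower.

Fix rates $r_s>0$ and $R_s>0$ with $\sigma_s\equiv r_s+R_s<1$. An *instance* consists of the following objects for each $n$.

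- Sources $Z_s\in\mathbb F_2^n$ with joint distribution
$$\mu(z_{\mathcal S})=\prod_k\mu_k(z_{\mathcal S_k}|z_{\mathring{\mathcal S}_k}).\tag{1}$$
- For each Encoder $i$, a stochastic map from $\{Z_s\}_{s:i\in\mathcal I(s)}$ to its channel input $X_i$.
- A channel from $X_{\mathcal I}$ to $Y_{\mathcal J}$.

An instance must satisfy the hypotheses of [1, Theorem 2], namely
$$\sum_{s\in\mathcal S'}\sigma_s<\underline H(\boldsymbol Z_{\mathcal S'}|\boldsymbol Z_{\mathring{\mathcal S}_k}),\tag{2}$$
$$\sum_{s\in\mathcal D'}r_s>\overline H(\boldsymbol Z_{\mathcal D'}|\boldsymbol Y_j,\boldsymbol Z_{\mathcal D(j)\setminus\mathcal D'})\tag{3}$$
for all $k$, $j$, and nonempty $\mathcal S'\subset\mathcal S_k$, $\mathcal D'\subset\mathcal D(j)$.

A *code* specifies, for each $s$, an $\lfloor nr_s\rfloor\times n$ matrix $f_s$, an $\lfloor nR_s\rfloor\times n$ matrix $g_s$, and a vector $c_s$. The messages $M_s$ are independent and uniform on $\mathcal M_s\equiv\mathbb F_2^{\lfloor nR_s\rfloor}$. The code operates as follows.

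1. For $k=1,2,\dots$, the words $z_{\mathcal S_k}$ are drawn from $\mu_k(\cdot|z_{\mathring{\mathcal S}_k})$ conditioned on $f_sz_s=c_s$ and $g_sz_s=M_s$ for all $s\in\mathcal S_k$. The encoders of the layer share this draw.
2. The encoders apply their stochastic maps and transmit.
3. Decoder $j$ draws $\hat z_{\mathcal D(j)}$ from $\mu(z_{\mathcal D(j)}|y_j)$ conditioned on $f_s\hat z_s=c_s$ for all $s\in\mathcal D(j)$. It outputs the vectors $g_s\hat z_s$.

Let $\mathrm{Error}$ be the probability that some conditioning event has probability zero or some message is reproduced incorrectly. The *weight* of the code is
$$W\equiv\sum_{s\in\mathcal S}[\mathrm{wt}(f_s)+\mathrm{wt}(g_s)].$$
Hence $W/n$ is the sum, over the messages, of the average column degrees.

## III. Minimum Weight of Matrices

This section states the results. For $y\in[0,1]$, let
$$\psi(y)\equiv h\!\left(\frac{1-\sqrt y}{2}\right)=1-\frac1{\ln2}\sum_{k\ge1}\frac{y^k}{2k(2k-1)}.$$
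This function is concave and strictly decreasing. Its inverse is $\theta(\sigma)\equiv(1-2h^{-1}(\sigma))^2$. Define
$$\tau^*\equiv\sum_{s\ \mathrm{lower}}\frac{\sigma_s}{\ln(1/\theta(\sigma_s))}.$$

**Theorem 1.** Fix an access structure, demands, and rates as in Section II.

- *Converse part.* For every $0\le\tau<\tau^*$ there is an instance on which every sequence of codes with $W\le\tau n\ln n$ has $\mathrm{Error}\to1$. This remains true if Step 3 is replaced by arbitrary decoders.
- *Direct part.* Every instance has a sequence of codes with $\mathrm{Error}\to0$ and
$$W\le\tau^*n\ln n+O(n\ln\ln n).$$

In particular, weight $o(n\ln n)$ suffices for every instance if and only if there is no lower message. In Example 2, a lower message with $\sigma_s=1/2$ contributes about $1.006$ to $\tau^*$.

The next theorem shows that no stationary memoryless source can serve in the converse part.

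**Theorem 2.** Suppose that each $\mu_k$ of an instance is the $n$-fold product of a fixed single-letter conditional distribution. Then there is a sequence of codes with $\mathrm{Error}\to0$ and $W=O(n)$, where the constant depends on the instance. The access structure and the channel are arbitrary.

The converse part is proved in Section IV. The matrices are constructed in Section V, and both upper bounds are proved in Section VI.

*Remark 1:* A zero row of $g_s$ makes the error probability at least $1/2$, so the order in Theorem 2 is optimal. When $\tau^*=0$, we do not determine the worst-case order between $n$ and $n\ln\ln n$.

*Remark 2:* The bounds concern average degree. For top messages, the construction in Theorem 1 has some heavy columns. As in [1, Theorem 2], the auxiliary source is given. The converse does not restrict a designer who may replace it by another source.

## IV. Proof of the Converse

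Choose $\varepsilon>0$ such that $3\varepsilon<r_s$ and $\sigma_s+\varepsilon<1$ for all $s$, and
$$\sum_{s\ \mathrm{lower}}\frac{(\sigma_s-3\varepsilon)(1-\varepsilon)}{\ln(1/\theta(\sigma_s+\varepsilon))}>\tau.\tag{4}$$

### A. The instance

For each lower $s$, fix a top ancestor $a(s)$. Let
$$\beta_s\equiv\sqrt{\theta(\sigma_s+\varepsilon)},\qquad p_s\equiv(1-\beta_s)/2,\qquad\eta\equiv(\ln n)^{-1/2}.$$
Let $b_s$ be the i.i.d. Bernoulli$(p_s)$ distribution on $\mathbb F_2^n$, and let $u$ be the uniform distribution. Define
$$\pi_s\equiv(1-\eta)b_s+\eta u,\qquad\mathcal T_s\equiv\{v:|\mathrm{wt}(v)-np_s|\le n^{2/3}\}.$$
Since $h(p_s)=\sigma_s+\varepsilon<1$, we have
$$\pi_s(\mathcal T_s)\to1,\qquad|\mathcal T_s|\le2^{n(\sigma_s+\varepsilon)+o(n)},\qquad\max_{v\in\mathcal T_s}\pi_s(v)\le2^{-n(\sigma_s+\varepsilon)+o(n)}.\tag{5}$$

For a matrix $\Lambda$ with $n$ columns and at most $n$ rows, let
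$$q_{s,\Lambda}(v)\equiv\frac{\pi_s(\mathcal T_s\cap(v+\ker\Lambda))}{\pi_s(v+\ker\Lambda)},$$
and let $\bar q_{s,\Lambda}$ be its mean under $u$. There is a function $\varphi_s:\mathbb F_2^n\to\mathbb F_2^n$ such that
$$\frac1{|\mathcal V|}\sum_{z\in\mathcal V}q_{s,\Lambda}(v_0+\varphi_s(z))\le\bar q_{s,\Lambda}+\frac1n\tag{6}$$
for all $\Lambda$, all $v_0$, and all affine subspaces $\mathcal V$ of dimension at least $n(1-r_{a(s)})$. Indeed, there are $2^{O(n^2)}$ such triples. By Hoeffding's inequality, a uniformly random function violates (6) for a given triple with probability at most $\exp(-2|\mathcal V|/n^2)$.

Let the top words be independent and uniform. For lower $s$, let
$$Z_s\equiv\varphi_s(Z_{a(s)})+N_s,$$
where the $N_s\sim\pi_s$ are independent of each other and of the top words. This source has the form (1), and (5) implies (2).

Each encoder transmits all of its words. The channel reads each $z_s$ from one fixed encoder in $\mathcal I(s)$. It gives every decoder the top words and, for each lower $s$, the following output:

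- the pair $(G_s,G_sN_s)$ if $N_s\equiv z_s+\varphi_s(z_{a(s)})$ lies in $\mathcal T_s$;
- an erasure otherwise.

Here the $G_s$ are independent uniformly random matrices with $k_s\equiv\lceil n(R_s+2\varepsilon)\rceil$ rows.

To verify (3), note that the $N_s$ are independent given the output. When $N_s\in\mathcal T_s$, the expected number of words in $\mathcal T_s$ consistent with the output is at most
$$1+|\mathcal T_s|2^{-k_s}\le2^{n(r_s-\varepsilon)+o(n)}.$$
Hence the posterior probability of the true $N_s$ is at least $2^{-n(r_s-\varepsilon/2)}$ with probability tending to one. Since the top words are observed exactly, (3) follows.

### B. Error probability

Fix a code and a lower message $s$, and let $\Lambda$ consist of the rows of $f_s$ and $g_s$. All estimates below are uniform over codes.

For this source, the generator of a layer splits into independent generators for its messages. Each of them fails exactly when its coset is empty. Let $\mathcal C$ be the event that no generator fails and a fixed decoder that demands $s$ reproduces $M_s$. From now on, $N_s$ refers to the word produced by the code.

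Condition on the top words and on the channel outputs of the other lower messages. Then $M_s$ is still uniform, and the decision is a possibly randomized function of the output for $s$. In particular,
$$\mathrm P(\mathcal C,\ N_s\notin\mathcal T_s)\le1/|\mathcal M_s|.$$
We show that $\mathrm P(\mathcal C,\ N_s\in\mathcal T_s)\to0$ in each of two cases.

*Case 1: $\operatorname{rank}\Lambda\le n(\sigma_s-2\varepsilon)$.* Under the same conditioning, let $P_m$ be the law of $N_s$ given $M_s=m$, restricted to $\mathcal T_s$. Put $P_m=0$ if the generator fails. Every coset of $\ker\Lambda$ has $\pi_s$-probability at least $\eta2^{-\operatorname{rank}\Lambda}$, so (5) gives $\max P_m\le2^{-3\varepsilon n+o(n)}$. The conditional probability of $\mathcal C\cap\{N_s\in\mathcal T_s\}$ is at most
$$\begin{aligned}
\frac1{|\mathcal M_s|}E\sum_y\max_mP_m(G_s^{-1}y)
&\le\frac1{|\mathcal M_s|}\Big[2^{k_s}\sum_mE\sum_yP_m(G_s^{-1}y)^2\Big]^{1/2}\\
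&\le\Big[\frac{1+2^{k_s-3\varepsilon n+o(n)}}{|\mathcal M_s|}\Big]^{1/2}\to0.
\end{aligned}$$
The first inequality comes from the Cauchy–Schwarz inequality. The second holds because distinct words collide under $G_s$ with probability $2^{-k_s}$.

*Case 2: $\Lambda$ has at least $\varepsilon n$ linearly independent rows of weight at most*
$$w\equiv(1-\varepsilon)\ln n/\ln(\beta_s^{-2}).$$
The sum of $\beta_s^{2\mathrm{wt}(a)}$ over these rows $a$ is at least $\varepsilon n^\varepsilon$. Lemma 2 in Appendix A therefore gives a union $\mathcal E$ of cosets of $\ker\Lambda$ with $u(\mathcal E)\to0$ and $b_s(\mathcal E^{\complement})\le4/\ln n$. Every coset $\mathcal K$ satisfies
$$\frac{\pi_s(\mathcal K\cap\mathcal T_s)}{\pi_s(\mathcal K)}\le\frac{b_s(\mathcal K)}{\eta\,u(\mathcal K)}+\frac{u(\mathcal K\cap\mathcal T_s)}{u(\mathcal K)}.$$
Using this bound outside $\mathcal E$, we obtain
$$\bar q_{s,\Lambda}\le u(\mathcal E)+b_s(\mathcal E^{\complement})/\eta+u(\mathcal T_s)\to0.$$

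Write $a=a(s)$ and $\mathcal V\equiv\{z:f_az=c_a\}$. If $\mathcal V$ is empty, the code always fails. Otherwise it has dimension at least $n(1-r_a)$, and the code produces each $z_a\in\mathcal V$ with probability
$$\frac1{|\mathcal M_a|\,|\ker f_a\cap\ker g_a|}\le\frac1{|\mathcal V|}.$$
Given $z_a$ and $M_s=m$, the word $N_s$ lies in $\mathcal T_s$ with probability $q_{s,\Lambda}(v_0+\varphi_s(z_a))$, where $v_0$ solves $\Lambda v_0=(c_s,m)$. If there is no solution, the generator fails. Since $M_s$ is independent of $z_a$, (6) gives
$$\mathrm P(\mathcal C,\ N_s\in\mathcal T_s)\le\bar q_{s,\Lambda}+1/n\to0.$$

If neither case applies, choose a basis of the row space among the rows of $\Lambda$. At least $n(\sigma_s-3\varepsilon)$ of its members have weight greater than $w$. If this holds for every lower $s$, then (4) gives $W>\tau n\ln n$. Hence every code with $W\le\tau n\ln n$ falls under Case 1 or Case 2 for some $s$, and its error probability is $1-o(1)$. ∎

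## V. Construction of Sparse Matrices

This section reduces both upper bounds to a condition on one message at a time. The reduction uses the comparison with a source coding experiment found in [1][11], and the second-moment proof of the leftover hash lemma [12].

Fix an instance. By (2) and (3), there is $\gamma$ with $0<\gamma<\min_s\min\{r_s/4,\,1-\sigma_s\}$ such that, with probability tending to one,
$$\mu(Z_{\mathcal S'}|Z_{\mathring{\mathcal S}_k})\le2^{-n(\sum_{s\in\mathcal S'}\sigma_s+3\gamma)},\tag{7}$$
$$\mu(Z_{\mathcal D'}|Y_j,Z_{\mathcal D(j)\setminus\mathcal D'})\ge2^{-n(\sum_{s\in\mathcal D'}r_s-3\gamma)}\tag{8}$$
for all the indices in (2) and (3). Fix $\delta>0$ with $\delta\le\min_sr_s^2/400$ and $Lh(\delta)\le\gamma/4$. Let $w_0\in[1,\ln n]$ be such that
$$\lambda\equiv e^{-2\delta w_0}\le\gamma/(4L).$$

A *preparation* is a randomized procedure that adaptively asks at most $n\gamma/L$ queries about $Z_{\mathcal S}\sim\mu$. Each query is the sum of at most two coordinates of one $Z_s$. The transcript $\Theta$ consists of the random seed and the answers. For a given seed, the words that produce given answers form a product of cosets $\mathfrak C_s$.

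We require that $\mu_k(\prod_{s\in\mathcal S_k}\mathfrak C_s\,|\,z_{\mathring{\mathcal S}_k})$ take the same value for all $z_{\mathring{\mathcal S}_k}\in\prod_{a\in\mathring{\mathcal S}_k}\mathfrak C_a$. Then the law of $Z_{\mathcal S}$ given $\Theta$ again has the form (1), with each $\mu_k$ conditioned on the cosets of its own layer.

For each $s$, a preparation also specifies two objects as functions of $\Theta$:

- a set $\mathcal G_s\subset\mathbb F_2^n$;
- a distribution on rows $a\in\mathbb F_2^n$ of weight at most $w_s$, for which we write $\xi_s(v)\equiv E_a(-1)^{a\cdot v}$.

Let $\ell_s\equiv\lfloor nr_s\rfloor-\lceil n\gamma/L\rceil$ and $m_s\equiv\ell_s+\lfloor nR_s\rfloor$. Given $\Theta$, draw the following $m_s\times n$ matrices, independently of each other and of the source.

- $A_s$ has i.i.d. Bernoulli$(w_0/n)$ entries.
- Each column of $B_s$ is the sum of four independent uniform unit vectors in the first $\ell_s$ positions.
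- $T_s$ has i.i.d. rows from the specified distribution.

Put $\Lambda_s\equiv A_s+B_s+T_s$. Let $f'_s$ be its first $\ell_s$ rows and $g_s$ its remaining rows. The matrix $f_s$ consists of the queries about $Z_s$, the matrix $f'_s$, and zero rows as needed. The corresponding entries of $c_s$ are the answers, an independent uniform vector $c'_s$, and zeros.

**Lemma 1.** Assume that $\mathrm P(Z_s\in\mathcal G_s)\to1$ for every $s$. Assume also that there is $\zeta_n\to0$ such that
$$\sum_{z,z'}\nu(z)\nu(z')\big[\exp(Ln\lambda|\xi_s(z+z')|)-1\big]\le\zeta_n\tag{9}$$
for every $s$, every value of $(\Theta,Z_{\mathring{\mathcal S}(s)})$, and every measure $\nu$ on $\mathcal G_s$ satisfying
$$\nu(z)\le\min\big\{\mathrm P(Z_s=z\,|\,\Theta,Z_{\mathring{\mathcal S}(s)}),\ 2^{-n(\sigma_s+\gamma)}\big\}.$$
Then there are codes with $\mathrm{Error}\to0$ and $W\le n\sum_s(\sigma_sw_s+2w_0+6)$.

*Proof:* We have $\mathrm{wt}(A_s)\le2w_0n$ with probability tending to one, and the weight bound then holds. It therefore suffices to show that the expected error probability tends to zero.

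Consider the experiment in which the word $Z_{\mathcal S}$ used by the preparation is itself transmitted, with $(c'_s,M_s)$ defined as $U_s\equiv\Lambda_sZ_s$. Given $\Theta$ and the matrices, this experiment can be run layer by layer. First $U_{\mathcal S_k}$ is drawn from its conditional law given the ancestors, and then $Z_{\mathcal S_k}$ is drawn by Step 1 of the code. The code differs only in that $U_{\mathcal S_k}$ is uniform. Coupling the two experiments one layer at a time gives
$$E[\mathrm{Error}]\le\sum_kE[\Delta_k]+\sum_j\mathrm P(\hat Z_{\mathcal D(j)}\ne Z_{\mathcal D(j)}).\tag{10}$$
The right-hand side refers to the new experiment. Here $\Delta_k$ is the total variation distance between the uniform distribution and the law of $U_{\mathcal S_k}$ given $\Theta$, $Z_{\mathring{\mathcal S}_k}$, and the matrices.

Given $B_s$ and $\Theta$, the rows of $\Lambda_s$ are independent. If $\mathrm{wt}(v)\ge\delta n$, each row is orthogonal to $v$ with probability at most
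$$\tfrac12\big[1+(1-2w_0/n)^{\mathrm{wt}(v)}|\xi_s(v)|\big]\le\tfrac12[1+\lambda|\xi_s(v)|].\tag{11}$$
We will also use $e^{Ln\lambda}\le2^{n\gamma/2}$.

*The second sum in (10).* If $\mathrm{wt}(v)=d$, then $B_sv$ is a sum of $4d$ independent unit vectors. Its Fourier coefficients are nonnegative, so its most likely value is zero. The sum is zero only if the unit vectors can be paired off, which has probability at most $(4d/\ell_s)^{2d}$. Since $\ell_s\ge nr_s/2$, the probability that $\ker f'_s$ contains a nonzero word of weight less than $\delta n$ is at most
$$\sum_{1\le d<\delta n}\Big(\frac{en}d\Big)^d\Big(\frac{8d}{nr_s}\Big)^{2d}=\sum_{1\le d<\delta n}\Big(\frac{64ed}{r_s^2n}\Big)^d\to0.$$
The limit holds because each term tends to zero and is at most $2^{-d}$.

The true word $z=z_{\mathcal D(j)}$ satisfies all the constraints of Decoder $j$. Hence this decoder errs with conditional probability at most the sum of $\mu(z'|y_j)/\mu(z|y_j)$ over those $z'\ne z$ with $f'_sz'_s=f'_sz_s$ for all $s\in\mathcal D(j)$. Group these words by $\mathcal D'\equiv\{s:z'_s\ne z_s\}$. Outside the event just excluded, only words with $\mathrm{wt}(z_s+z'_s)\ge\delta n$ for all $s\in\mathcal D'$ occur. When (8) holds, (11) bounds their expected contribution by
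$$2^{n(\sum_{s\in\mathcal D'}r_s-3\gamma)}\prod_{s\in\mathcal D'}\Big(\frac{1+\lambda}2\Big)^{\ell_s}\le2^{-2n\gamma+2L}e^{Ln\lambda}\to0.$$

*The first sum in (10).* For a given seed there are at most $2^{n\gamma}$ answer sequences. With probability at least $1-2^{-n\gamma}$, the observed one has conditional probability at least $2^{-2n\gamma}$ given the seed and $Z_{\mathring{\mathcal S}_k}$. Together with (7), this shows that, with probability tending to one, $z=Z_{\mathcal S_k}$ satisfies
$$\mathrm P(Z_{\mathcal S'}=z_{\mathcal S'}\,|\,\Theta,Z_{\mathring{\mathcal S}_k})\le2^{-n(\sum_{s\in\mathcal S'}\sigma_s+\gamma)}\quad\text{for all nonempty }\mathcal S'\subset\mathcal S_k.\tag{12}$$
Let $\nu$ be the conditional law of $Z_{\mathcal S_k}$, restricted to the words that satisfy (12) and have $z_s\in\mathcal G_s$ for all $s\in\mathcal S_k$. Its mass $\bar\nu$ satisfies $E\bar\nu\to1$. Averaging over the matrices and applying the Cauchy–Schwarz inequality gives
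$$E_\Lambda\Delta_k\le1-\bar\nu+\frac12\Big[\sum_{z,z'}\nu(z)\nu(z')\Big(\prod_{s\in\mathcal S_k}2^{m_s}\mathrm P(\Lambda_sz_s=\Lambda_sz'_s)-1\Big)\Big]^{1/2}.$$

Group the pairs by $\mathcal S'\equiv\{s:\mathrm{wt}(z_s+z'_s)<\delta n\}$. For nonempty $\mathcal S'$, (12) shows that the pairs have mass at most $2^{nLh(\delta)}2^{-n(\sum_{s\in\mathcal S'}\sigma_s+\gamma)}$. By (11), the product is at most $2^{n\sum_{s\in\mathcal S'}\sigma_s}e^{Ln\lambda}$. These pairs therefore contribute at most $2^{-n\gamma/4}$.

For $\mathcal S'=\emptyset$, (11) bounds the product minus one by
$$\exp\Big(n\lambda\sum_{s\in\mathcal S_k}|\xi_s(z_s+z'_s)|\Big)-1\le\sum_{s\in\mathcal S_k}\big[\exp(Ln\lambda|\xi_s(z_s+z'_s)|)-1\big].$$
Applying (9) to the marginals of $\nu$, we see that these pairs contribute at most $L\zeta_n$. Thus $E\Delta_k\to0$. ∎

## VI. Proof of the Direct Part and of Theorem 2

For a list $K$ of coordinates, possibly with repetitions, let $\rho_K(v)$ be the average of $(-1)^{v_t}$ over $t\in K$. We write $\rho$ when $K=\{1,\dots,n\}$. If a row is the sum of $w$ unit vectors drawn independently and uniformly from $K$, then $\xi=\rho_K^w$.

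### A. Direct part of Theorem 1

Let $w_0\equiv\ln\ln n$, so that $\lambda=(\ln n)^{-2\delta}\to0$. Define
$$\varepsilon_1\equiv1/\ln\ln n,\qquad\varepsilon_{l+1}\equiv\varepsilon_l^3,$$
and let $l^*$ be the first index with $\varepsilon_{l^*}\le n^{-1/9}$. Then $l^*=O(\ln\ln n)$ and $\varepsilon_{l^*}>n^{-1/3}$.

We use the queries of Lemma 4 in Appendix C. They involve only top messages, so the requirement on preparations holds automatically.

*Lower messages.* Let $\mathcal G_s\equiv\mathbb F_2^n$, and let a row be the sum of
$$w_s\equiv\lceil\ln n/\ln(1/\theta(\sigma_s))\rceil$$
uniform unit vectors. If $|\rho(z+z')|\le\theta(\sigma_s)$, then $n|\xi_s(z+z')|\le1$. By Lemma 3 in Appendix B, the remaining pairs have $\nu\times\nu$-mass at most $2^{1-cn}$ for a constant $c>0$. The left-hand side of (9) is therefore at most
$$e^{L\lambda}-1+2^{1-cn}e^{Ln\lambda}\to0.$$

*Top messages.* Lemma 4 gives a constant $c_0>0$ and lists $K_1,\dots,K_{l^*}$ determined by $s$ and $\Theta$. With probability tending to one, $z=Z_s$ satisfies
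$$|K_l|\ge c_0\varepsilon_l^2n,\qquad\mathrm P(Z_{s,K_l}=z_{K_l}\,|\,\Theta)\le2^{-|K_l|+\varepsilon_l^{5/2}n}\qquad\text{for all }l\le l^*.\tag{13}$$
Let $\mathcal G_s$ be the set of words that satisfy (13). It is empty if some list is too short. Let a row be the sum of $45$ independent unit vectors from each nonempty list. Then $w_s=45l^*$, and $\xi_s=\prod_l\rho_{K_l}^{45}$ whenever $\mathcal G_s\neq\emptyset$.

For fixed $z'$, (13) and Hoeffding's inequality give
$$\nu\big(\{z:|\rho_{K_l}(z+z')|>\varepsilon_l^{1/5}\}\big)\le2^{\varepsilon_l^{5/2}n}\cdot2\exp(-c_0\varepsilon_l^{12/5}n/2)\le\exp(-\varepsilon_l^{5/2}n).$$

Classify the pairs by the first $l$ at which $|\rho_{K_l}(z+z')|>\varepsilon_l^{1/5}$. For such a pair we have $\lambda|\xi_s(z+z')|\le\varepsilon_l^3$. For $l=1$ this follows from $\lambda\le\varepsilon_1^3$. For $l>1$ it follows from $|\xi_s|\le\varepsilon_{l-1}^9=\varepsilon_l^3$. If there is no such $l$, then $|\xi_s|\le\varepsilon_{l^*}^9\le1/n$. Hence the left-hand side of (9) is at most
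$$e^{L\lambda}-1+\sum_{l\le l^*}\exp\big(L\varepsilon_l^3n-\varepsilon_l^{5/2}n\big)\le e^{L\lambda}-1+l^*\exp(-n^{1/6}/2)\to0.$$

Lemma 1 now gives codes with $\mathrm{Error}\to0$ and $W\le\tau^*n\ln n+O(n\ln\ln n)$. ∎

### B. Theorem 2

Reserve $\lfloor n\gamma/(2L^3)\rfloor$ pairs of coordinates for each message, with all pairs disjoint. For each pair $(t,t')$ reserved for $s$, query $Z_{s,t}+Z_{s,t'}$. Also query $Z_{a,t}$ and $Z_{a,t'}$ for every ancestor $a$ of $s$. The total number of queries is at most $n\gamma/L$.

At every coordinate where a layer is constrained, the symbols of all its ancestors are fixed. Since the source is memoryless, the requirement on preparations holds.

Let $K_s$ consist of the first coordinates of those pairs reserved for $s$ at which $Z_{s,t}\ne Z_{s,t'}$, while $Z_{a,t}=Z_{a,t'}$ for every ancestor $a$. By symmetry within each pair, $Z_{s,K_s}$ is exactly uniform given $\Theta$ and the ancestors.

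By (2), a symbol of $Z_s$ is not a function of the symbols of its ancestors. Hence each pair contributes to $K_s$ independently with a fixed positive probability. There is therefore $\kappa>0$ such that $|K_s|\ge\kappa n$ for all $s$ with probability tending to one.

Let $\mathcal G_s\equiv\mathbb F_2^n$ if $|K_s|\ge\kappa n$, and let a row be the sum of three unit vectors from $K_s$. Otherwise take $\mathcal G_s=\emptyset$ and the zero row. Choose a constant $w_0\geq1$ with $L\lambda\le\min\{\gamma,\kappa\}/4$. The left-hand side of (9) is at most
$$E\exp(|K_s||\varrho|^3/4)-1,$$
where $\varrho$ is the average of $|K_s|$ independent fair signs. The exponent tends to zero in probability as $|K_s|\to\infty$. The exponential is uniformly integrable, because its moment of order $4/3$ is at most $E\exp(|K_s|\varrho^2/3)\le\sqrt3$. Thus (9) holds, and Lemma 1 gives $W=O(n)$. ∎

## Appendix

### A. Light rows distinguish Bernoulli words from uniform words

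The supports of the rows may overlap arbitrarily in the following lemma. This is what allows the converse to cover every matrix without losing a constant factor.

**Lemma 2.** Let $n\ge3$ and $0<\beta<1$. Let $b$ be the i.i.d. Bernoulli$((1-\beta)/2)$ distribution and $u$ the uniform distribution on $\mathbb F_2^n$. Let $\mathcal A$ be a linearly independent set of rows of $\Lambda$, each of weight at most $w$, such that
$$\Phi_0\equiv\sum_{a\in\mathcal A}\beta^{2\mathrm{wt}(a)}\ge1.$$
Then there is a union $\mathcal E$ of cosets of $\ker\Lambda$ with
$$u(\mathcal E)\le2^{2w(\ln n)^2}e^{-\Phi_0/8},\qquad b(\mathcal E^{\complement})\le4/\ln n.$$

*Proof:* Identify rows with their supports. For a set $K$ of coordinates, let $\Phi(K)\equiv\sum_{a\in\mathcal A}\beta^{2|a\setminus K|}$. We have $1\le\Phi_0\le\Phi(K)\le n$.

Start with $K=\emptyset$. As long as some $a\in\mathcal A$ satisfies $\Phi(K\cup a)>(1+1/\ln n)\Phi(K)$, replace $K$ by $K\cup a$. This stops after at most $2(\ln n)^2$ steps, so the final set has $|K|\le2w(\ln n)^2$. Write $\Phi\equiv\Phi(K)$.

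For each word $v$ supported on $K$, define
$$F_v(x)\equiv\sum_{a\in\mathcal A}\beta^{|a\setminus K|}(-1)^{a\cdot(x+v)},\qquad\mathcal E\equiv\{x:\max_vF_v(x)\ge\Phi/2\}.$$
Membership in $\mathcal E$ depends only on $\Lambda x$. Under $u$, the signs in $F_v$ are independent and fair, so $u(F_v\ge\Phi/2)\le e^{-\Phi/8}$. The union bound over $v$ gives the first claim.

Under $b$, let $v$ agree with $x$ on $K$, and call the resulting sum $F$. Then $EF=\Phi$, and
$$EF^2=\sum_{a,a'}\beta^{2|(a\cup a')\setminus K|}=\sum_a\beta^{2|a\setminus K|}\Phi(K\cup a)\le(1+1/\ln n)\Phi^2,$$
where the inequality comes from the stopping rule. Chebyshev's inequality gives the second claim. ∎

### B. Overlap of two words of high entropy

The following estimate is proved by Dueck's wringing argument [13]. Related extremal properties of Hamming spheres are studied in [14].

**Lemma 3.** Let $0<\sigma<\sigma+\gamma<1$. There is $c>0$ such that every measure $\nu$ on $\mathbb F_2^n$ with mass at most one and $\max\nu\le2^{-n(\sigma+\gamma)}$ satisfies
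$$(\nu\times\nu)\big(\{(z,z'):|\rho(z+z')|>\theta(\sigma)\}\big)\le2^{1-cn}.$$

*Proof:* Choose $c$ with $c+2\sqrt c\le\gamma/2$ and $2c^{1/4}\le\theta(\sigma)-\theta(\sigma+\gamma/2)$. Suppose that one of the events $\rho>\theta(\sigma)$ and $\rho<-\theta(\sigma)$ has mass at least $2^{-cn}$. Let $(U,V)$ follow the normalized restriction of $\nu\times\nu$ to that event. Then
$$H(U),H(V)\ge n(\sigma+\gamma-c),\qquad I(U;V)\le cn.$$

For a set $K$ of coordinates, let $Q\equiv(U_K,V_K)$. By the chain rule, adding $t$ to $K$ decreases $I(U;V|Q)$ by at least $I(U_t;V_t|Q)$. Hence there is $K$ with $|K|\le\sqrt c\,n$ such that $I(U_t;V_t|Q)\le\sqrt c$ for all $t$.

Let $b_t\equiv E[(-1)^{U_t}|Q]$ and $b'_t\equiv E[(-1)^{V_t}|Q]$. The concavity of $\psi$ gives
$$\psi\Big(\frac1n\sum_tEb_t^2\Big)\ge\frac1n\sum_tH(U_t|Q)\ge\frac{H(U)-2|K|}n\ge\sigma+\frac\gamma2,$$
and the same holds for $b'_t$. Therefore
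$$\theta(\sigma)<|E\rho(U+V)|\le\frac1n\sum_tE|b_tb'_t|+2c^{1/4}\le\theta(\sigma+\gamma/2)+2c^{1/4}.$$
The second inequality comes from Pinsker's inequality, and the third from the Cauchy–Schwarz inequality. This contradicts the choice of $c$. ∎

### C. Nearly fair bits inside a general source

**Lemma 4.** Fix an instance, and define $\varepsilon_l$ and $l^*$ as in Section VI-A. There are a constant $c_0>0$ and a randomized adaptive procedure that asks $o(n)$ queries, each the sum of at most two coordinates of one top word, with the following property. The transcript determines lists $K_1,\dots,K_{l^*}$ for each top $s$ such that $z=Z_s$ satisfies (13) with probability tending to one.

*Proof:* Fix $0<\alpha<1/8$ with $h(4\alpha)<\min_s\sigma_s$. Call a bit *balanced* if its conditional probability of being $1$, given the seed and the answers so far, lies in $[\alpha,1-\alpha]$.

Stages $l=1,\dots,l^*$ are run in order. In Stage $l$, put $\varepsilon\equiv\varepsilon_l$, $k\equiv\lfloor\varepsilon^2n\rfloor$, and $k'\equiv\lfloor\alpha k/2\rfloor$, and proceed as follows.

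1. Draw independent uniform coordinates $t_1,t_2,\dots$ and an independent uniform integer $b\in\{0,\dots,\lceil\varepsilon n\rceil-1\}$. Query every top word at $t_1,\dots,t_b$.
2. Assign to each top message its own $2k$ terms among $t_{b+1},\dots,t_{b+2kL}$.
3. For each top $s$, select $2k'$ assigned bits of $Z_s$ that are balanced after Step 1. Sort them by their conditional probabilities at that time, and pair consecutive bits. If there are too few, form no pairs for $s$.
4. Query the sum of each pair. The list $K_l$ for $s$ consists of the first coordinates of its pairs whose sum is $1$.

Stage $l$ asks at most $2L\varepsilon_ln$ queries. The total is thus $o(n)$, and the stages after Stage $l$ ask $O(\varepsilon_l^3n)$ queries. Implied constants below depend only on $L$ and $\alpha$.

*There are enough balanced bits.* For a fixed seed, the procedure is a decision tree with $2^{o(n)}$ nodes. Call a node *degenerate* for $s$ if fewer than $\alpha n$ bits of $Z_s$ are balanced there. At such a node, the expected distance from $Z_s$ to the word of most likely bit values is at most $2\alpha n$. The distance is therefore at most $4\alpha n$ with conditional probability at least $1/2$.

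The union of the corresponding balls has at most $2^{nh(4\alpha)+o(n)}$ elements. By (2), its probability is $o(1)$, uniformly in the seed. Conditioning on the first degenerate node shows that the probability of reaching one is at most twice this amount.

If the node reached after Step 1 is not degenerate, each assigned bit is balanced independently with probability at least $\alpha$. Step 3 then fails with probability at most $e^{-\alpha^2k}$. Since $k\ge\lfloor n^{1/3}\rfloor$, Step 3 succeeds in all stages with probability tending to one.

*The selected bits are nearly independent.* This step is the pinning argument of [8][9]. Fix a stage, and let $V_i$ be the vector of top symbols at coordinate $t_i$. Let $h_i$ be the entropy of $V_{i+1}$ given $V_1,\dots,V_i$, the sampled coordinates, and the transcript of the earlier stages. By exchangeability, $L\ge h_0\ge h_1\ge\cdots\ge0$, and every later $V_{i'}$ has the same conditional entropy $h_i$.

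Put $N\equiv2kL$. For a given $b$, the expected divergence of the conditional law of $V_{b+1},\dots,V_{b+N}$ from the product of its marginals is
$$\sum_{i=0}^{N-1}(h_b-h_{b+i})\le N(h_b-h_{b+N}).$$
Its average over $b$ telescopes and is at most $LN^2/\lceil\varepsilon n\rceil$.

Let $P$ be the conditional law, before Step 4, of the selected bits of all messages. Let $Q$ be the product of their marginals. Data processing gives
$$E\,D(P\|Q)=O(\varepsilon^3n).\tag{14}$$
Recall that $\varepsilon^3n\ge1$.

*The lists are long.* Under $Q$, the pair sums are independent, and each equals $1$ with probability at least $\alpha$. If Step 3 succeeds for $s$, then $Q(|K_l|<\alpha k'/2)\le e^{-\alpha^2k'/2}$. Every event $\mathcal F$ satisfies $P(\mathcal F)\log(1/Q(\mathcal F))\le D(P\|Q)+1$. By (14), the probability that Step 3 succeeds and $|K_l|<\alpha k'/2$ is therefore $O(\varepsilon)$. This gives the first condition in (13), with $c_0\equiv\alpha^2/8$.

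*The listed bits are nearly uniform.* Consider a pair with marginal probabilities $p\le p'$. Under $Q$, given that its sum is $1$, either value of its first bit has probability at most $\frac12[1+(p'-p)/\alpha]$. Because the bits were sorted, the differences $p'-p$ sum to at most $1$. Hence, given all the pair sums, each value of $Z_{s,K_l}$ has $Q$-probability at most $2^{-|K_l|}e^{1/\alpha}$.

By the chain rule and (14), the conditional entropy of $Z_{s,K_l}$ at the end of Stage $l$ is therefore at least $E|K_l|-O(\varepsilon^3n)$. The later answers reduce it by $O(\varepsilon^3n)$. Thus the random variable
$$\Gamma\equiv\log\big[2^{|K_l|}\,\mathrm P(Z_{s,K_l}\,|\,\Theta)\big]$$
has mean $O(\varepsilon^3n)$. Since $\Gamma$ is a log-likelihood ratio, its negative part has mean at most $1$. Markov's inequality gives
$$\mathrm P(\Gamma>\varepsilon^{5/2}n)=O(\varepsilon^{1/2}).$$

Finally, $\sum_l\varepsilon_l^{1/2}\to0$, so the union bound over stages and top messages completes the proof. ∎
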